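# Worst-case least squares with Laplace, spline, and multiquadric kernels is equivalent to solving general linear systems on a grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical direct methods solve least squares problems with $N$ sources, $M\ge N$ targets, and a non-oscillatory radial kernel in about $M+N^{3/2}$ operations in 2D and $M+N^2$ in 3D. It has been hoped that further compression would make the cost linear. We identify an obstruction for all kernels that behave like a power of the distance. These include the Laplace and polyharmonic kernels, the low-frequency Helmholtz and Yukawa kernels, and multiquadrics with a small shape parameter. By choosing the points alone, we make the pseudoinverse of the kernel matrix contain a scaled, high-accuracy copy of the inverse of any polynomially conditioned matrix on a 2D or 3D grid. The overhead is polylogarithmic and the condition number stays polynomial. For thin plate splines, it suffices to keep the sources on a uniform grid and move a vanishing fraction of the targets. As a result, even a crude approximate inverse can require far-field ranks of order $(N/\log N)^{1-1/d}$ in dimension $d$. A converse reduction shows that, for algorithms whose cost is polylogarithmic in the condition number and accuracy, all of these kernels have the same complexity exponent as general grid systems. In 2D this exponent is at most $\omega/2$, where $\omega$ is the exponent of matrix multiplication, and any improvement would solve dense systems faster than matrix multiplication. For computing the variances of the fitted coefficients in 2D, the exponent is exactly $\omega/2$.

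## 1. Introduction

Fitting data by translates of a radial kernel $\phi$ leads to the problem
$$
\min_q\|Aq-b\|,\qquad A_{ij}=\phi(|x_i-y_j|),\tag{1.1}
$$
with targets $x_1,\dots,x_M$ and sources $y_1,\dots,y_N$ in $\mathbb R^d$. Throughout, $d\in\{2,3\}$ and $A$ has full column rank, so the solution is $A^+b$. For non-oscillatory kernels, $A$ can be applied in nearly linear time. We ask whether the same is true of $A^+$.

Ho and Greengard [11] solved (1.1) by embedding a compressed form of $A$ in a sparse, equality-constrained problem. For uniformly distributed points and moderate conditioning, their cost is $O(M+N^{3(1-1/d)})$. They traced the superlinear term to the growth of off-diagonal ranks, and expected that techniques then emerging for square systems would remove it.

Those techniques have been successful in practice [3, 8, 12, 18]. They rely on low-rank structure surviving elimination. Compressibility of the inverse has been proved for elliptic finite element matrices [6] and for kernel interpolation, where sources and targets coincide [4, 19]; see also [10] for fast polyharmonic interpolation. Direct least squares solvers are available when all off-diagonal ranks are small [23]. To our knowledge, the case of distinct sources and targets in two or more dimensions has remained open.

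In this paper, we show that in the worst case the structure of the kernel gives no advantage over a general linear system on a grid. We use the following terms, defined precisely in section 2.

- A kernel is of *power type* if its high derivatives behave like those of a power. All of the kernels tabulated in [11] qualify, provided that the wave number times the domain size is fixed and the multiquadric parameter is at most half the minimum source spacing.
- A *grid matrix of size $n$* is a nonsingular integer matrix whose entries can be laid out on a $d$-dimensional grid of $n$ sites, with few rows and columns crossing the boundary of each box. Arbitrary stencil matrices qualify. So does every dense matrix of order $\sqrt n$ in 2D, and every matrix with $n^{2/3}$ nonzeros in 3D.
- The *precision* $\ell$ bounds the word length and the logarithms of the size, norm, and inverse norm. Polynomially conditioned problems have $\ell=O(\log n)$.

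**Theorem 1.1 (universality).** *Let $\phi$ be of power type and let $B$ be a grid matrix of size $n$ and precision $\ell$. In expected time $n\ell^{O(1)}$, one can compute the points of a kernel matrix $A$ of precision $O(\ell)$ with $N\le n\ell^{O(1)}$ and $M=O(N)$, index sets $\mathcal I,\mathcal J$, and a scalar $\gamma$ with $|\gamma|\le2^{O(\ell)}$, such that*
$$
\|\gamma\,(A^+)_{\mathcal{JI}}-B^{-1}\|\le2^{-\ell}.
$$
*For the thin plate spline $r^2\log r$ on the unit square, one can also require that $M=N$, that the sources form a uniform grid, and that the targets are the same grid with $O(N/\log^2N)$ points moved to cell centers.*

The same construction shows that the inverse need not be compressible.

**Theorem 1.2 (far-field ranks).** *Let $\phi$ be of power type. For arbitrarily large $N$, there are a kernel matrix $A$ with condition number $N^{O(1)}$, a set of targets $\mathcal I$, and a set of sources $\mathcal J$ with the following properties. The distance between $\mathcal I$ and $\mathcal J$ exceeds both of their diameters, and every matrix $H$ with*
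$$
\|I-HA\|\le\tfrac12,\qquad\|H\|\le2\|A^+\|\tag{1.2}
$$
*satisfies $\operatorname{rank}H_{\mathcal{JI}}\ge c(N/\log N)^{1-1/d}$. The matrix $A$ can be taken square, in which case the first condition in (1.2) implies the second. For the thin plate spline configurations of Theorem 1.1, the same holds with the bound $c\sqrt N/\log N$.*

Up to logarithms, this is the rank that [11] assigns to *adjacent* blocks. By contrast, polylogarithmic far-field ranks suffice for thin plate spline interpolation when no target is moved [4].

We say that a task *admits the exponent* $\theta\ge1$ if it can be done in time $(M+N^\theta)\ell^{O(1)}$ for kernel matrices, or $n^\theta\ell^{O(1)}$ for grid matrices. The points need not be uniformly distributed.

**Theorem 1.3 (complexity).** *Let $\phi$ be of power type.*

1. *Solving (1.1) admits the exponent $\theta$ if and only if solving linear systems with grid matrices does. In particular, the admissible exponents do not depend on $\phi$.*
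2. *Every $\theta>\omega(1-1/d)$ is admissible.*
3. *If $\theta$ is admissible for $d=2$, then general $m\times m$ systems of precision $\ell$ can be solved in time $m^{2\theta}\ell^{O(1)}$. If $\theta$ is admissible for $d=3$, then general systems with $m$ nonzeros can be solved in time $m^{3\theta/2}\ell^{O(1)}$.*

A nearly linear solver for the planar Laplace kernel would therefore solve all polynomially conditioned dense systems in nearly quadratic time. In 3D, any $\theta<4/3$ would improve on the quadratic bound of Kelner [13], the best known for general sparse systems.

For data with independent errors of unit variance, the variances of the fitted coefficients form the diagonal of $(A^*A)^{-1}$. For this task, the bounds in 2D match with no hypothesis.

**Theorem 1.4 (variances).** *Let $\phi$ be of power type and $d=2$. The infimum of the admissible exponents for computing the diagonal of $(A^*A)^{-1}$ is $\omega/2$.*

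**Table 1.** Exponent $\theta$ in the cost $M+N^\theta$ for kernels of power type. The upper bounds omit an arbitrary $\epsilon>0$.

| $d$ | Task | Ref. [11] | Upper bound | Barrier |
|---|---|---|---|---|
| 2 | Solution | $3/2$ | $\omega/2$ | $\omega/2$, unless dense systems are easier than matrix products |
| 2 | Variances | | $\omega/2$ | $\omega/2$ |
| 3 | Solution | $2$ | $2\omega/3$ | $4/3$, unless sparse systems are subquadratic |

The idea that a structured class can be complete for general linear systems is due to Kyng and Zhang [14]. Hardness for kernel systems was shown in [1] in high dimensions, where already the matrix-vector product is hard. The closest work is that of Augenstein [5], who encodes sparse systems in the time-harmonic Maxwell equations by designing a variable permittivity, and obtains the threshold $4/3$ there. We share with [5] the plan of routing a network through a grid and spacing localized modes logarithmically far apart. Here, however, there is no medium to design and no resonance to use. The kernel is fixed and may even grow with distance. Our main task is to create the localized modes, and to suppress all other modes, by placing points.

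Sections 2 and 3 define the two classes of matrices and reduce grid matrices to a nearest-neighbor form. Section 4 realizes that form by kernel matrices and proves Theorem 1.1. Theorem 1.2 is proved in section 5, and Theorems 1.3 and 1.4 in section 6. Section 7 discusses extensions and limitations.

## 2. Kernel matrices and grid matrices

Norms are Euclidean unless marked. The letters $c$ and $C$ denote positive constants that depend only on the kernel and $d$.

### 2.1. Kernels of power type

We choose the unit of length so that the sources are at mutual distance at least $1$. All points lie in $[0,D]^d$, with $D$ a power of two. The kernel may depend on $D$, as it does when a problem on the unit cube is rescaled. Write
$$
\phi(r)=f(r^2),\qquad g_k=(-1)^kf^{(k)},\qquad a_k=g_k/k!.
$$

**Definition 2.1 (power type).** The kernel is of *power type* if, after multiplication by a nonzero constant, there are $k_0\ge1$ and $C$, independent of $D$, such that
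$$
|\arg g_k(s)|\le\frac\pi3,\qquad|sg_{k+1}(s)-kg_k(s)|\le\frac k4|g_k(s)|\tag{2.1}
$$
for all $k\ge k_0$ and $1\le s\le4D^2$. We also require $C^{-1}\le|g_{k_0}(1)|\le C$, and $|g_k(1)|\le CD$ for $k<k_0$.

The standard kernels are covered as follows.

1. For $f(s)=(s+c_0^2)^\alpha$ with real $\alpha\notin\{0,1,2,\dots\}$ and $0\le c_0\le\frac12$, we have $sg_{k+1}/g_k=(k-\alpha)s/(s+c_0^2)$. Hence (2.1) holds for $k\ge16|\alpha|$. This includes $1/r$, the odd powers of $r$, and the multiquadric and inverse multiquadric.
2. For $f(s)=s^j\log s$ or $s^j\log(s/D^2)$ with an integer $j\ge0$, we have $sg_{k+1}/g_k=k-j$ for $k>j$. This includes $\log r$ and the thin plate spline.
3. The Helmholtz and Yukawa kernels with wave number $\mu/D$, for fixed $\mu>0$, are multiples of $r^{-\nu}Z_\nu(\mu r/D)$, where $\nu\in\{0,\frac12\}$ and $Z=H^{(1)}$ or $K$. We have $(t^{-\nu}Z_\nu)'=-t^{-\nu}Z_{\nu+1}$. For bounded $t>0$ and large $\nu$, $Z_\nu(t)$ is a constant times $\Gamma(\nu)(2/t)^\nu(1+O(1/\nu))$. After normalization, $g_k(s)=\Gamma(\nu+k)s^{-\nu-k}(1+O(1/k))$, which gives (2.1).

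The second inequality in (2.1) bounds the logarithmic derivative of $g_k$. Thus, for $k\ge k_0$ and $s\le s'$,
$$
\Big(\frac s{s'}\Big)^{5k/4}\le\Big|\frac{a_k(s')}{a_k(s)}\Big|\le\Big(\frac s{s'}\Big)^{3k/4},\qquad\frac1{4s}\le\Big|\frac{a_{k+1}(s)}{a_k(s)}\Big|\le\frac2s.\tag{2.2}
$$
Integration shows that the derivatives of order below $k_0$ are at most $CD^C$. By Taylor's theorem,
$$
f(s-t)=\sum_{k\ge0}a_k(s)t^k,\qquad|t|\le s/4.\tag{2.3}
$$
This series extends $f$ holomorphically to the disc $|t|\le s/4$, with the bound $CD^C$.

### 2.2. Layouts

**Definition 2.2 (layout).** A *layout of size $n$ and width $w$* of a matrix assigns each nonzero entry to a site of a cubic grid with $n$ sites, whose side is a power of two. Each site holds at most $w$ entries. For every dyadic cube of side $t$, at most $wt^{d-1}$ rows and columns have entries both inside and outside the cube.

Stencil matrices have layouts of bounded width. We need two further examples, both of width $2$.

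- (L1) For $d=2$, an $m\times m$ matrix has a layout of size $O(m^2)$: put the entry $(i,j)$ at the site $(i,j)$.
- (L2) For $d=3$, a matrix with $m$ nonzeros has a layout of size $O(m^{3/2})$: put the entries at distinct sites of one face of the grid.

### 2.3. Model of computation

A nonsingular integer matrix $B$ has *precision* $\ell$ if its order, $\|B\|$, and $\|B^{-1}\|$ are at most $2^\ell$. It is a *grid matrix of size $n$* if it comes with a layout of size $n\le2^\ell$ and width at most $\ell$.

A kernel matrix has *precision* $\ell$ if its points have $\ell$-bit coordinates and $D,M,\|A\|,\|A^+\|\le2^\ell$. Targets may be repeated. We assume that its entries can be evaluated to $O(\ell)$ bits in time $\ell^{O(1)}$, as is true for the examples above.

Right-hand sides $b$ have $\ell$-bit entries. Solutions are required to within $2^{-\ell}\|b\|$, and variances to within $2^{-\ell}$. Since $\ell$ is only an upper bound, it can always be increased.

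Time means bit operations on a random access machine, and algorithms may be randomized with bounded error. We let $\omega$ be the infimum of all $\omega'$ such that $m\times m$ matrices of $\ell$-bit integers, with $\ell\ge\log m$, can be multiplied in time $m^{\omega'}\ell^{O(1)}$. This is at most the algebraic exponent, so $2\le\omega<2.372$ [2].

## 3. Lattice matrices

**Definition 3.1 (lattice matrix).** Let $\mathcal G\subset\mathbb Z^d\cap[0,L]^d$. A site of $\mathcal G$ is a *variable* if its coordinate sum is even, and an *equation* otherwise. Assume that the neighbors in $\mathcal G$ of each variable lie in one coordinate plane through that variable. The *lattice matrix* $T$ has a row for each equation $e$ and a column for each variable $v$, with $T_{ev}=1$ if $|e-v|=1$ and $T_{ev}=0$ otherwise.

The next lemma combines familiar tools: binary expansion of coefficients [14], routing through random intermediate points [21], and planar crossovers [17].

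**Lemma 3.2.** *Given a grid matrix $B$ of size $n$ and precision $\ell$, one can construct in expected time $n\ell^{O(1)}$ a square nonsingular lattice matrix $T$, with $L\le n^{1/d}\ell^{O(1)}$ and $\|T^{-1}\|\le2^{O(\ell)}$, such that $B^{-1}$ is a submatrix of $T^{-1}$.*

*Proof.* We build a circuit for $z\mapsto Bz$, draw it in the lattice, and read the drawing as a linear system.

*Step 1: the circuit.* We use input, output, copy, sum, and difference gates, each meeting at most three wires. Order the entries of $B$ by the Morton order of their sites, in which every dyadic cube is an interval. For each column $j$, a chain of copy gates carries the input $z_j$ past the entries of that column in this order. At each entry, $O(\ell)$ gates form $B_{ij}z_j$ by doubling and adding or subtracting. For each row, a chain of sum gates collects the products in Morton order and ends in an output gate.

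Each site holds $O(\ell^2)$ gates. A chain enters and leaves a dyadic cube at most once each, so at most $2\ell t^{d-1}$ wires have exactly one end in a given cube of side $t$.

A unit error on one wire changes every other wire by at most $2^{O(\ell)}$. Indeed, copy chains do not amplify it, each multiplier has $O(\ell)$ gates, and a row chain adds at most $2^\ell$ products.

*Step 2: routing.* Consider a wire between distinct sites $u$ and $u'$. List the dyadic cubes containing $u$ but not $u'$ by increasing size, and then those containing $u'$ but not $u$ by decreasing size. Choose an independent uniform site in each cube. Join consecutive choices by $d$ axis-parallel segments, correcting one coordinate at a time.

Two consecutive cubes lie in the parent of the smaller one. If the smaller has side $t$, each segment contains a given site of that parent with probability at most $t^{1-d}$. By Step 1, the expected number of wires through a site is $O(\ell)$ for each $t$, and hence $O(\ell^2)$ in total. Different wires are independent. By Chernoff's bound, with probability at least $\frac12$ every site is visited by $O(\ell^2)$ wires. Repeat until this happens, and erase loops.

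*Step 3: drawing.* Replace each site by a horizontal square panel, with a bank of $O(\ell^2)$ terminals for each neighboring site. Join matching terminals of neighboring panels by straight segments. In 3D, the two banks for vertical segments exchange roles from one layer to the next.

Inside each panel, draw the gates and connections with axis-parallel segments, allowing crossings. Giving each connection its own tracks shows that a panel of side $O(\ell^2)$ suffices.

Now remove each crossing of two values $x$ and $y$. Copy both, add the two inner copies, and copy the sum. Subtract the outer copy of $x$ from the sum on one side, and the outer copy of $y$ on the other. This planar gadget exchanges the two values exactly. A unit error inside it changes each of its outputs by at most $1$, so the error bound of Step 1 persists.

After refining the grid by a constant factor, we have a drawing along edges of $\mathbb Z^d$ with no crossings. We may assume that the wires at each sum or difference gate point west, north, and east, with the east wire carrying the sum of the other two.

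*Step 4: the lattice.* Dilate the drawing by $8$ and let $\mathcal G$ consist of all lattice points on it, with two modifications.

- At an output gate, delete the last three sites of the wire.
- At a sum or difference gate, in local coordinates centered at the gate, replace $(0,1)$ by the two sites $(1,1)$ and $(1,2)$.

Along a wire, each equation with zero right-hand side says that two consecutive variables sum to zero. Thus variables whose distance along the wire from a gate is a multiple of $4$ carry the value of the wire, and the others carry its negative. A copy gate is a variable shared by three wires in a horizontal plane.

At a sum or difference gate with west, north, and east values $x$, $y$, and $u$, the equation at $(1,0)$ involves the variables $(0,0)$, $(1,1)$, and $(2,0)$. It reads $x+y-u=0$. The last equation of an output wire has a single variable, which carries $(Bz)_i$.

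Every equation other than an output determines exactly one new variable from earlier ones. Listing inputs and outputs last, we obtain
$$
T=\begin{bmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{bmatrix},\qquad T_{22}-T_{21}T_{11}^{-1}T_{12}=B,
$$
with $T_{11}$ unit triangular. The entries of $T_{11}^{-1}$ are responses to unit errors, so they are at most $2^{O(\ell)}$. The block inversion formula completes the proof. ∎

## 4. Realization by kernel matrices

Fix a square nonsingular lattice matrix $T$ with $L\ge2$, and let $\tau=\max\{2,\|T^{-1}\|\}$. Let $p$ be a multiple of $4$ with $p\ge C\log(L\tau)$ for a sufficiently large $C$.

We write $W$ for any quantity bounded by $(Lp\tau)^C$, and $\eta$ for any quantity bounded by $We^{-cp}$. Both may change from line to line. By the choice of $p$, each $\eta$ that occurs is at most $e^{-c'p}$ for some constant $c'>0$.

### 4.1. A criterion

We map the lattice into $[0,D]^d$ by a similarity $\iota$ whose ratio $R$ is of order $p$. Each equation $e$ becomes a target at $\iota(e)$. Let $P$ consist of the corresponding columns of the $M\times M$ identity. Each variable $v$ becomes a pattern of charges, stored as column $v$ of a matrix $\Lambda$.

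**Definition 4.1 (realization).** These data *realize* $T$ with coupling $\gamma$ if the following hold.

- (R1) $M,N,\|A\|\le W$ and $e^{-Cp}\le|\gamma|\le W$.
- (R2) $A\Lambda=\gamma PT+F$ with $\|F\|\le\eta|\gamma|$.
- (R3) For every $q$ there is a $z$ with $\|q-\Lambda z\|\le W\|Aq\|+\eta|\gamma|\,\|z\|$.
- (R4) $\|\Lambda-\Lambda_0\|\le\eta$, where the columns of $\Lambda_0$ have a common norm at most $W$. Column $v$ of $\Lambda_0$ is supported within distance $R/2$ of $\iota(v)$ and equals $1$ at a designated source.

The coupling may be exponentially small in $p$, so it matters that the error in (R2) is relative to $\gamma$. It also matters that the factor $W$ in (R3), which controls all other charge patterns, is only polynomial in $p$.

**Lemma 4.2.** *In a realization, $A$ has full column rank and*
$$
\|A^+\|\le W/|\gamma|,\qquad\|\gamma A^+P-\Lambda_0T^{-1}\|\le\eta,\qquad\|AA^+P-P\|\le\eta.\tag{4.1}
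$$

*Proof.* Given $q$, take $z$ from (R3). Then $\gamma PTz=Aq-A(q-\Lambda z)-Fz$, so
$$
|\gamma|\,\|z\|\le W\|Aq\|+\eta|\gamma|\,\|z\|.
$$
Hence $\|z\|\le W\|Aq\|/|\gamma|$. By (R3) and (R1), the same bound holds for $\|q\|$. This proves the rank statement and the first inequality. For the other two, multiply $\gamma P=(A\Lambda-F)T^{-1}$ by $A^+$ and by $I-AA^+$. ∎

### 4.2. General kernels

**Proposition 4.3.** *Every kernel of power type has a realization of $T$ with $D=O(Lp)$, $N=O(L^dp)$, $M=O(N)$, and $O(p)$-bit coordinates. It can be computed in time $L^dp^{O(1)}$.*

A variable will be a ring of alternating charges. The field of such a ring decays like a high power of the distance, and it vanishes on the ring's mirror lines for every radial kernel. Targets on those lines do not disturb the alternating pattern, but they detect every other pattern.

Let $m=\max\{k_0,4\}$, let $\beta$ be a large constant, and put
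$$
\rho=\beta p,\qquad R=800\rho,\qquad\iota(u)=R\,\big(u+(1,\dots,1)\big).
$$
Let $D$ be the least power of two exceeding $R(L+2)$. For each variable $v$, use coordinates centered at $\iota(v)$. Let $\mathbf e(\vartheta)$ be the unit vector at angle $\vartheta$ from a coordinate axis, in the coordinate plane that contains the neighbors of $v$. For $j$ modulo $2p$, place
$$
\text{a source at }y_j=\rho\,\mathbf e(\pi j/p),\qquad\text{targets at }x_{j,i}=(\rho+i)\,\mathbf e\big(\pi(j+\tfrac12)/p\big),\quad|i|\le m.
$$
We call these targets *guards*. The remaining targets are the images of the equations. Column $v$ of $\Lambda=\Lambda_0$ puts the charge $(-1)^j$ at $y_j$, and its designated source is $y_0$. The field of this column is
$$
\chi(x)=\sum_{j=0}^{2p-1}(-1)^j\phi(|x-y_j|).
$$
We set $\gamma=\chi(R\,\mathbf e(0))$.

**Lemma 4.4.** *We have $|\gamma|\ge e^{-Cp}$. Moreover, $|\chi(x)|\le4e^{-p/7}|\gamma|$ at every point of the domain with $|x|\ge1.4R$.*

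*Proof.* Let $|x|\ge R$ and $s=|x|^2+\rho^2$. Let $\varrho\,\mathbf e(\vartheta)$ be the projection of $x$ onto the plane of the ring. Then
$$
|x-y_j|^2=s-2\rho\varrho\cos(\vartheta-\pi j/p).
$$
Apply (2.3), expand the powers of the cosine, and sum over $j$. This gives
$$
\chi(x)=2p\sum_{k\ge p}a_k(s)(\rho\varrho)^k\sum_{l:\;k-2l\equiv p\ (\mathrm{mod}\ 2p)}\binom kl e^{\imath(k-2l)\vartheta}.\tag{4.2}
$$
At $x=R\,\mathbf e(0)$, every term lies in the sector $|\arg|\le\pi/3$. Take real parts and keep only $k=p$. With $s_R=R^2+\rho^2$, we find
$$
|\gamma|\ge2p\,|a_p(s_R)|(\rho R)^p.\tag{4.3}
$$
By (2.2), $|a_p(s_R)|\ge c(4s_R)^{-p}s_R^{-5k_0/4}$. Since $\rho R/s_R$ is a constant and $s_R=O(p^2)$, the first claim follows.

For $k=p+h$, the inner sum in (4.2) involves only indices with $l\le h/2$ or $k-l\le h/2$. Its modulus is therefore at most
$$
2\sum_{l\le h}\binom{p+h}l\le2\cdot100^h\,(1.01)^{p+h}.
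$$
By (2.2), $|a_{p+h}(s)|(\rho|x|)^h\le400^{-h}|a_p(s)|$. Summing over $h$ gives
$$
|\chi(x)|\le8p\,(1.01)^p|a_p(s)|(\rho|x|)^p.
$$
Divide by (4.3) and use $|a_p(s)|\le(s_R/s)^{3p/4}|a_p(s_R)|$. The result is
$$
|\chi(x)|\le4|\gamma|\,(1.03R/|x|)^{p/2}.
$$
Finally, $(1.03/1.4)^{1/2}<e^{-1/7}$. ∎

**Lemma 4.5.** *If $q$ vanishes at all designated sources, then*
$$
\|q\|_\infty\le Cp\max_{\mathrm{guards}}|Aq|.
$$

*Proof.* Let $\Gamma$ be the maximum of $|q_j+q_{j+1}|$ over all adjacent pairs of sources in all rings. Walking around each ring from its designated source gives $\|q\|_\infty\le p\Gamma$. Fix a ring and an index $j$ at which the maximum is attained.

Take the central difference of order $2m$ of $Aq$ along the guards $x_{j,i}$, and multiply it by $(-1)^m/(2m)!$. The result is a sum $\sum_yw(y)q_y$ over all sources. It suffices to show that its modulus is at least $c\Gamma$.

*The weights.* A central difference of order $2m$ is an average of the derivative of order $2m$ over the stencil. At a point of the stencil, let $s$ be the squared distance to $y$, and let $\xi$ be the component along the ray of the displacement from $y$. The normalized derivative is $(-1)^m$ times the coefficient of $t^{2m}$ in $f(s+2\xi t+t^2)$. By (2.2), it equals
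$$
\sum_{h=0}^m(-1)^h\binom{m+h}{2h}a_{m+h}(s)(2\xi)^{2h}=a_m(s)\big(1+O(\xi^2/s)\big).
$$
Let $r^2$ and $\xi_0$ be the values of $s$ and $\xi$ at $x_{j,0}$. Every source has $r\ge\beta$, so
$$
w(y)=a_m(r^2)\big(1+O(\beta^{-1}+|\xi_0|/r)\big),\tag{4.4}
$$
where the implied constant depends only on $m$.

*Sources in the same ring.* These come in mirror pairs at angles $\pm\pi k/(2p)$ from the ray, for odd $k<2p$. The two members of a pair have exactly the same weight $w_k$. Their distance from $x_{j,0}$ is $r_k=2\rho\sin(\pi k/(4p))$, and
$$
r_k\ge\beta k,\qquad r_1\le\pi\beta/2,\qquad|\xi_0|/r_k=r_k/(2\rho)\le k/p.
$$
Take $\beta$ and $p$ so large that the relative error in (4.4) is at most $(1+k)/10$. Put $a=|a_m(r_1^2)|$, which is at least a positive constant. Since $m\ge4$, (2.2) gives
$$
|w_1|\ge0.8a,\qquad|w_k|\le k\Big(\frac\pi{2k}\Big)^6a\quad(k\ge3).
$$
The members of pair $k$ are $k$ steps apart, and $k$ is odd. The sum of their charges is therefore an alternating sum of $k$ adjacent sums, and is at most $k\Gamma$ in modulus. Since
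$$
\sum_{k=3,5,\dots}k^2\Big(\frac\pi{2k}\Big)^6<\frac14,
$$
the ring contributes at least $0.55a\Gamma$ in modulus.

*Sources in other rings.* A ring at lattice offset $u\ne0$ has $2p$ sources, all at distance at least $R|u|/2$. By (4.4) and (2.2), each has weight at most $Ca(p|u|)^{-6}$. All other rings together contribute at most $Cap^{-5}\|q\|_\infty\le Cap^{-4}\Gamma$. This is below $a\Gamma/4$ for large $p$. ∎

*Proof of Proposition 4.3.* Condition (R4) is immediate. All sources are at distance at least $1$ from all targets, so the entries of $A$ are at most $CD^C$. Together with Lemma 4.4, this gives (R1).

For (R2), consider the field of one ring at each kind of target.

- At the ring's own guards it vanishes, because reflection in a mirror line reverses all charges.
- At neighboring equations it equals $\gamma$, because $4$ divides $p$ and so a quarter turn preserves the charges.
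- Other equations are at distance at least $\sqrt3R$, and guards of other rings are at distance at least $\sqrt2R-\rho-m\ge1.4R$. Lemma 4.4 applies to both.

For (R3), let $z$ list the charges of $q$ at the designated sources, and apply Lemma 4.5 to $q-\Lambda z$. On the guards, $A(q-\Lambda z)=Aq-Fz$, which gives the required bound.

Finally, rounding the coordinates to $Cp$ bits changes $A$ by at most $e^{-p}|\gamma|$ in norm. This preserves (R1)–(R4). The coupling $\gamma$ is computed from its defining sum. ∎

### 4.3. Thin plate splines on a uniform grid

Rings are an unusual choice of points. We now show that the same behavior occurs when the sources form a uniform grid, as in the spline experiment of [11]. In our units, the thin plate spline on the unit square is a multiple of $\phi(r)=r^2\log(r/D)$. The sources are $Y=\{0,\dots,D\}^2$, and $\mathbb H=\mathbb Z^2+(\frac12,\frac12)$ is the set of cell centers.

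**Proposition 4.6.** *For $d=2$, this kernel has a realization of $T$ with $D$ of order $Lp$ and sources $Y$. Its targets are obtained from $Y$ by moving at most $(L+1)^2$ points to $\mathbb H$. It can be computed in time $L^2p^{O(1)}$.*

We use the following results of Madych and Nelson [16]. There is a continuous *cardinal function*
$$
\chi(x)=\sum_{j\in\mathbb Z^2}\lambda_j|x-j|^2\log|x-j|\tag{4.5}
$$
that equals $1$ at the origin and $0$ at all other lattice points. It has the symmetries of the square. For some $0<\alpha\le1$,
$$
|\chi(x)|\le Ce^{-\alpha|x|},\qquad|\lambda_j|\le Ce^{-\alpha|j|}.
$$
The $\lambda_j$ are the Fourier coefficients of $\big(8\pi\sum_k|\xi+2\pi k|^{-4}\big)^{-1}$. Every biharmonic cardinal spline $h$ of polynomial growth, and in particular every harmonic polynomial, satisfies $h=\sum_jh(j)\chi(\cdot-j)$.

The symbol is nonnegative, so $\lambda_0>0$. It vanishes to fourth order at zero, so $\sum_j\lambda_j|x-j|^2=0$. Hence (4.5) also holds with the kernel $\phi$.

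To couple variables to equations, we need a *lower* bound on the tail of $\chi$.

**Lemma 4.7.** *There is a $v\in\mathbb H$ with $p\le|v|\le Cp$ and $|\chi(v)|\ge e^{-Cp}$ such that*
$$
|\chi(w)|\le2e^{-\alpha p/2}|\chi(v)|\qquad\text{for all }w\in\mathbb H\text{ with }|w|\ge2|v|.
$$

*Proof.* Let $\mu$ be the maximum of $|\chi(w)|e^{\alpha|w|/2}$ over $w\in\mathbb H$ with $|w|\ge p$. The harmonic function
$$
\operatorname{Re}\cos\pi(x_1+\imath x_2)=\cos\pi x_1\cosh\pi x_2
$$
vanishes on $\mathbb H$ and equals $1$ at the origin. Let $h$ be its Taylor polynomial of degree $J=20p$, which is also harmonic. For $w\in\mathbb H$ with $|w|<p$,
$$
|h(w)|\le\sum_{k>J}(e\pi p/k)^k\le2^{-J}.
$$
For all $w$,
$$
|h(w)|\le\sum_{k\le J}\frac{(\pi|w|)^k}{k!}\le(4\pi/\alpha)^Je^{\alpha|w|/4}.
$$
Apply the reproduction formula at a cell center to a translate of $h$. This gives
$$
1=\sum_{w\in\mathbb H}h(w)\chi(w)\le C2^{-J}+C(4\pi/\alpha)^J\mu,
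$$
so $\mu\ge e^{-Cp}$. Choose $v\in\mathbb H$ with $|v|\ge p$ and $|\chi(v)|e^{\alpha|v|/2}\ge\mu/2$. The decay of $\chi$ forces $|v|\le Cp$. The other claims follow from the definition of $\mu$. ∎

**Lemma 4.8.** *The matrix $K=(\phi(|i-j|))_{i,j\in Y}$ satisfies $\|K^{-1}\|\le C$ for all even $D$.*

*Proof.* Suppose that $q$ is real and annihilates linear polynomials, and let $\hat q(\xi)=\sum_jq_je^{\imath j\cdot\xi}$. The Fourier representation of the thin plate spline [22, Chapter 8] gives
$$
q^{\mathsf T}Kq=\frac2\pi\int_{\mathbb R^2}\frac{|\hat q(\xi)|^2}{|\xi|^4}\,d\xi\ge c\|q\|^2,
$$
where the inequality comes from restricting to $[-\pi,\pi]^2$. Thus all but three eigenvalues of $K$ are at least $c$.

The principal submatrix on the four corners and the center has eigenvalues $D^2\log2$ times $1$, $-1$, $-1$, and $(1\pm\sqrt2)/2$. By interlacing, three eigenvalues of $K$ are at most $-c$. ∎

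*Proof of Proposition 4.6.* Take $v$ from Lemma 4.7, let $v^\perp$ be its rotation by a right angle, and set
$$
\iota(i,j)=(D/2,D/2)+iv+jv^\perp,\qquad R=|v|,\qquad\gamma=\chi(v)/\lambda_0.
$$
Here $D$ is the least power of two exceeding $C_1Lp$, for a large constant $C_1$. Variables are mapped into $Y$ and equations into $\mathbb H$, all at distance at least $D/4$ from the boundary.

To form the targets, remove the images of the variables from $Y$ and add the images of the equations. Since $T$ is square, $M=N$. For a variable $u$, put $\Lambda_{ju}=\lambda_{j-\iota(u)}/\lambda_0$, and let $\Lambda_0$ be its truncation to distance $R/2$. The designated source is $\iota(u)$. Conditions (R1) and (R4) follow.

Throughout $[0,D]^2$, the field of column $u$ differs from $\chi(\cdot-\iota(u))/\lambda_0$ by at most $e^{-cD}$. For large $C_1$, this is below $e^{-p}|\gamma|$. The function $\chi(\cdot-\iota(u))/\lambda_0$ vanishes at all targets in $Y$ and equals $\gamma$ at the neighboring equations. The other equations are at distance at least $\sqrt5R$, where Lemma 4.7 applies. This proves (R2).

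Given $q$, put $z_u=\lambda_0(Kq)_{\iota(u)}$. Up to an error of norm $\eta|\gamma|\|z\|$, the vector $K(q-\Lambda z)$ vanishes at the removed points and agrees with $Aq$ on the rest of $Y$. Lemma 4.8 now gives (R3).

It remains to compute $v$ and $\gamma$. Solve the interpolation problem for a unit impulse at the center of a grid of side $D'=O(p)$. By Lemma 4.8 and the truncation estimate above, this gives $\lambda$ to within $e^{-cD'}$. A search over the $O(p^2)$ candidates then finds $v$. ∎

### 4.4. Proof of Theorem 1.1

Apply Lemma 3.2, and then Proposition 4.3 or 4.6 with $p$ a sufficiently large multiple of $\ell$. By (R1) and Lemma 4.2, $A$ has precision $O(\ell)$.

The columns of $\Lambda_0$ have disjoint supports, so its rows at the designated sources form the identity. By (4.1), the corresponding rows of $\gamma A^+P$ are within $2^{-\ell-1}$ of $T^{-1}$, which contains $B^{-1}$. It suffices to compute $\gamma$ to $O(\ell)$ bits.

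In the spline case, $N$ has order $L^2p^2$ and $p\ge c\log N$. The number of moved targets is thus $O(N/\log^2N)$. ∎

## 5. Ranks of approximate inverses

To prove Theorem 1.2, we need only a bundle of straight wires. Let $L$ be a large multiple of $6$ and take
$$
\mathcal G=\{(i,u):1\le i\le L,\ u\in(2\mathbb Z)^{d-1}\cap[0,L/8]^{d-1}\}.
$$
The number $k$ of wires has order $L^{d-1}$. Each wire contributes a unit bidiagonal block to $T$, so $\tau\le L$. Realize $T$ with $p$ of order $\log L$. By Lemma 4.2, the condition number of $A$ is $N^{O(1)}$.

Let $\mathcal I$ consist of the targets $\iota(1,u)$. Let $\mathcal J$ consist of the sources within $R/2$ of the images of the variables with $i>2L/3$. For large $L$, both sets have diameter at most $0.4LR$, and their distance is at least $0.6LR$.

Suppose that $H$ satisfies (1.2) and $\operatorname{rank}H_{\mathcal{JI}}<k$. Then there is a $b\ne0$, supported on the first equations of the wires, with $(HPb)_{\mathcal J}=0$. Put $z=T^{-1}b$ and $q=\Lambda z$. The modulus of $z$ is constant along each wire, so (R4) gives
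$$
\|q_{\mathcal J}\|\ge(3^{-1/2}-\eta)\|q\|,\qquad\|z\|\le2\|q\|.
$$
On the other hand, (R2) gives
$$
q-\gamma HPb=(I-HA)q+HFz,
$$
and $\|H\|\|F\|\le\eta$ by (4.1). Restricting to $\mathcal J$, we obtain $\|q_{\mathcal J}\|\le(\frac12+\eta)\|q\|$. This is a contradiction, since $3^{-1/2}>\frac12$.

For the rings, $N$ has order $L^d\log L$. For the uniform grid, it has order $L^2\log^2L$. The stated bounds on $k$ follow.

To make the ring example square, keep $N$ rows of $A$ whose determinant has maximal modulus, and call the result $A_0$. By Cramer's rule, $A=ZA_0$ with $|Z_{ij}|\le1$. Hence
$$
\|A_0^{-1}\|\le\sqrt{MN}\,\|A^+\|\le W/|\gamma|.
$$
The argument above now applies with $P$, $F$, and $\mathcal I$ restricted to the retained rows. ∎

*Remark.* Any $H$ with $\|H-A^+\|\le1/(2\|A\|)$ satisfies (1.2). Thus $(A^+)_{\mathcal{JI}}$ has numerical rank at least $k$ at a relative tolerance of $N^{-O(1)}$.

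## 6. Complexity analysis

### 6.1. Sparse embedding for arbitrary points

The converse reduction follows the equality-constrained embedding of [11], with interpolation in place of skeletonization.

**Lemma 6.1.** *Let $A$ be a kernel matrix of power type and precision $\ell$. In time $M\ell^{O(1)}$, one can compute a representation of a matrix $\tilde A$ with $\|\tilde A-A\|\le2^{-10\ell}$, and a Hermitian matrix $\mathbf K$, with these properties.*

1. *$\|\mathbf K\|,\|\mathbf K^{-1}\|\le2^{O(\ell)}$, and the leading block of $\mathbf K^{-1}$ is $(\tilde A^*\tilde A)^{-1}$.*
2. *$\mathbf K$ has a layout of size $O(N\ell)$ and width $\ell^{O(1)}$ in which the entries $(i,j)$ and $(j,i)$ share a site.*
3. *$\tilde A^*$ can be applied to a vector in time $M\ell^{O(1)}$.*

*Proof. Step 1: the matrix.* Consider dyadic cubes of side at least $1$, and write $tQ$ for the concentric dilate of $Q$ by $t$. Call $Q$ *active* if $7Q$ contains a source. There are $O(N\ell)$ active cubes.

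A target and a source may lie in touching unit cells. Otherwise they lie in a unique pair of equal cubes that do not touch but whose parents do, and both of these cubes are active. On such a pair, (2.3) shows that tensor Chebyshev interpolation of degree $O(\ell)$ approximates the kernel to within $2^{-C\ell}$. After rounding to $O(\ell)$ bits, we obtain
$$
\tilde A=A_{\mathrm{near}}+USV.
$$
Here $V$ maps charges to outgoing coefficients of cubes, $S$ maps these to incoming coefficients, and $U$ evaluates the interpolants at the targets. This gives property 3. Put
$$
\mathbf E=\begin{bmatrix}A_{\mathrm{near}}&0&U\end{bmatrix},\qquad
\mathbf C=\begin{bmatrix}V&-I&0\\0&S&-I\end{bmatrix},\qquad
\mathbf K=\begin{bmatrix}\mathbf E^*\mathbf E&\mathbf C^*\\\mathbf C&0\end{bmatrix}.
$$
Each row of $\mathbf E$ has $\ell^{O(1)}$ nonzeros, so $\mathbf K$ can be formed in the stated time.

The last two block columns of $\mathbf C$ form a triangular matrix whose inverse has norm at most $1+\|S\|$. Hence the block of $\mathbf K$ complementary to the charges has an inverse of norm $2^{O(\ell)}$. Eliminating this block leaves $\tilde A^*\tilde A$, which proves property 1.

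*Step 2: locating the entries.* Each index of $\mathbf K$ belongs to an active cube, with a charge belonging to its unit cell. Each cube owns $\ell^{O(1)}$ indices. Give each active cube a *post*, the center of its first unit cell, and place the entries as follows.

- An entry of $V$ goes to the post of its source's unit cell.
- An entry of $S$ or $-I$ goes to the post of the cube of its row.
- An entry of $\mathbf E^*\mathbf E$ goes to the post of the smallest active cube around some target that contributes to it.

Place symmetric entries together. Each post then holds $\ell^{O(1)}$ entries, and all entries of an index belonging to $Q$ lie in $7Q$.

*Step 3: separators.* We use the dilated cube argument of [20]. Let $\mathcal P$ be a set of $m>2\cdot6^d$ posts. Let $Q$ be a smallest dyadic cube containing at least $m/(2\cdot6^d)$ of them. By minimality, $3Q$ contains at most $m/2$. For every $t\in[1,3]$, the boundary of $tQ$ thus splits $\mathcal P$ into two parts of size at least $cm$.

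An index belonging to $Q'$ can have entries in both parts only if $7Q'$ meets this boundary. If $Q'$ is smaller than $Q$ by a factor of at least $m^{1/d}$, this happens for a fraction $O(m^{-1/d})$ of the values of $t$. Only $m\ell^{O(1)}$ indices have entries in $\mathcal P$ at all. Among the larger cubes, it happens for $O(m^{1-1/d})$ per level. The best $t$, found by sorting, therefore splits $m^{1-1/d}\ell^{O(1)}$ indices.

Recursing, and splitting sets of bounded size arbitrarily, we order $\mathcal P$ in time $m\ell^{O(1)}$. An index with entries on both sides of a position in this order is split at a node of the recursion tree above that position. Hence every interval of the order shares $m^{1-1/d}\ell^{O(1)}$ indices with the rest of $\mathcal P$.

*Step 4: the layout.* We balance the separators as in [7]. Add empty posts until the number of posts is a power of $2^d$. Suppose that a set $\mathcal P$ of $m$ posts shares $\sigma$ indices with its complement. Charge each such index to one of its posts in $\mathcal P$.

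Order $\mathcal P$ as in Step 3, with empty posts last. Slide a window of length $m/2$ from the first half of the order to the second. At some position, the window holds half of the charges, up to an error of $\ell^{O(1)}$. The window and its complement in $\mathcal P$ then each share at most
$$
\sigma/2+m^{1-1/d}\ell^{O(1)}
$$
indices with the other posts.

Start from the set of all posts, for which $\sigma=0$, and bisect repeatedly in this way. Since $\frac12<2^{-(1-1/d)}$, every resulting set of $m$ posts has $\sigma\le m^{1-1/d}\ell^{O(1)}$. Assigning the posts to grid sites in Morton order proves property 2. ∎

### 6.2. Elimination

The next lemma is nested dissection [15] with selected inversion [9]. We include the proof to account for finite precision.

**Lemma 6.2.** *Let $\mathbf K$ be as in Lemma 6.1 and let $\theta>\omega(1-1/d)$. In time $N^\theta\ell^{O(1)}$, one can solve a system with $\mathbf K$ and compute the diagonal of $\mathbf K^{-1}$, both to $O(\ell)$ bits.*

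*Proof.* Replace $\mathbf K$ by $\mathbf K+\imath\delta I$ with $\delta=2^{-C\ell}$, which changes the inverse negligibly. Every principal submatrix now has an inverse of norm at most $1/\delta$. Thus no pivoting is needed, and all Schur complements and inverse pivot blocks have norm $2^{O(\ell)}$.

Eliminate each index at the smallest dyadic cube of the layout that contains all of its entries, working from small cubes to large ones. At a cube of side $t$, the frontal matrix $\Phi$ has order $t^{d-1}\ell^{O(1)}$. Label its eliminated indices by $1$ and its boundary indices by $2$. The inverse $G$ satisfies
$$
G_{12}=-\Phi_{11}^{-1}\Phi_{12}G_{22},\qquad G_{21}=-G_{22}\Phi_{21}\Phi_{11}^{-1},\qquad G_{11}=(I-G_{12}\Phi_{21})\Phi_{11}^{-1}.
$$
The block $G_{22}$ is available from the parent cube. A downward pass therefore gives the diagonal, and substitution gives the solution.

Each cube needs $O(1)$ products and one inversion, which takes $O(\ell)$ products by Newton iteration. Errors grow by a factor $2^{O(\ell)}$ per level and there are $O(\ell)$ levels, so $\ell^{O(1)}$ bits suffice. With $n=O(N\ell)$, the total cost is
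$$
\ell^{O(1)}\sum_t(n/t^d)\,t^{(d-1)(\omega+\epsilon)}
$$
for any $\epsilon>0$. Since $(d-1)\omega\ge d$, the largest cube dominates. ∎

### 6.3. Proof of Theorem 1.3

Suppose that (1.1) admits the exponent $\theta$. Given a grid system $Bz=b$, apply Theorem 1.1 with $\ell+1$ in place of $\ell$. Put $b$ on $\mathcal I$ and zero on all other targets, and solve (1.1) at precision $O(\ell)$. Then $\gamma q_{\mathcal J}$ is the required approximation to $B^{-1}b$.

Conversely, $\tilde A^+b$ is the leading block of $\mathbf K^{-1}(\tilde A^*b,0)$, and $\|\tilde A^+-A^+\|\le C2^{-8\ell}$. After separating real and imaginary parts and clearing denominators, $\mathbf K$ is a grid matrix of size $O(N\ell)$ and precision $\ell^{O(1)}$. This proves part 1.

Part 2 follows from Lemma 6.2. Part 3 follows from part 1 and the layouts (L1) and (L2). ∎

### 6.4. Variances and updating

We now prove Theorem 1.4. Lemmas 6.1 and 6.2 give the upper bound.

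For the lower bound, let $U$ and $V$ be $m\times m$ matrices of $\ell$-bit integers, with rows $U_i$ and $V_j$. Let $B$ be the matrix of the unit triangular system
$$
z=b,\qquad u-Uz=0,\qquad v-Vz=0,\qquad t_{ij}-u_i-v_j=0\quad(1\le i,j\le m).
$$
Place $U_{ij}$, $V_{ij}$, and the entries of the equation for $t_{ij}$ at the site $(i,j)$. Place the diagonal entries for $z_i$, $u_i$, and $v_i$ at $(i,i)$. Each row and column of $B$ then lies at one site or along one grid line, and each grid line carries $O(1)$ of the latter kind. So $B$ is a grid matrix of size $O(m^2)$ and precision $O(\ell)$. Its solution has $t_{ij}=(U_i+V_j)b$.

Realize $B$ as in section 4.4. Let $\mathcal I_0$ be the targets for the equations $z=b$. The variances also contain noise from all other targets, which we cancel by an update.

Form $A'$ by repeating the targets in $\mathcal I_0$. Put $\Sigma=(A^*A)^{-1}$ and $\Sigma'=(A'^*A')^{-1}$, and let $G$ consist of the columns of $A^+$ indexed by $\mathcal I_0$. The Woodbury formula gives
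$$
\Sigma-\Sigma'=G(I+\Pi)^{-1}G^*,\qquad\Pi=(AA^+)_{\mathcal I_0\mathcal I_0}.
$$
Let $k$ be the designated source of $t_{ij}$. By (4.1), $\|\Pi-I\|\le\eta$, and row $k$ of $\gamma G$ is within $\eta$ of $U_i+V_j$. For $p$ a large multiple of $\ell$, it follows that
$$
\Big|\,2|\gamma|^2(\Sigma_{kk}-\Sigma'_{kk})-\|U_i+V_j\|^2\Big|\le\frac14.
$$
Two variance computations, with $M,N\le m^2\ell^{O(1)}$ and precision $O(\ell)$, thus determine all of the integers $\|U_i+V_j\|^2$. Subtracting $\|U_i\|^2+\|V_j\|^2$ gives $2UV^{\mathsf T}$. Every admissible exponent therefore satisfies $2\theta\ge\omega$. ∎

## 7. Generalizations and conclusions

We have shown that, once sources and targets may differ, kernels of power type in 2D and 3D can simulate arbitrary linear systems on a grid, and conversely. The rank growth seen in [11] therefore reflects the worst-case problem itself. In 2D, the exponent $3/2$ of [11] becomes $\omega/2$ with fast matrix multiplication, and further progress requires a faster method for dense systems.

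Two extensions are immediate. Since $(A^{\mathsf T})^+=(A^+)^{\mathsf T}$, exchanging sources and targets gives the same hardness for minimum-norm solutions of underdetermined systems. Also, Definition 2.1 does not involve $d$, so the planar results apply to the Coulomb kernel with coplanar points.

The results have three limitations.

1. They are asymptotic and concern the worst case. The condition numbers are polynomial, but we have not tried to make the exponent small, and we do not claim that the effect is visible in double precision.
2. They do not rule out linear-time solvers for random or well-sampled targets, or for the discretized integral equations considered in [8, 12]. Proposition 4.6 does show that quasi-uniformity of the sources and of the targets is not enough to ensure a compressible inverse.
3. In 3D, the equivalence with grid systems is exact, but there is a gap between the barrier $4/3$ and the upper bound $2\omega/3$ unless $\omega=2$. By Theorem 1.3, closing it is a question about grid matrices alone.
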